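# Angular Watermarking at Small Margins: A Sharp Threshold for Key Recovery

Claude

*Autonomous unpublished manuscript*

**Abstract.** A reused watermark key can stay hidden for many outputs and then be lost abruptly. We locate this transition in He's noiseless Gaussian angular model, with ambient dimension $p$, carrier dimension $m$ and decoding margin $\gamma$. For small $\gamma$, large $p$ and every payload size, the threshold is

$$n_*\sim\frac{2\pi\,(p-m/2)\log(1/\gamma)}{\gamma}.$$

Given $(1-\varepsilon)n_*$ outputs from a uniformly random key, no estimator beats a random guess by more than $\varepsilon$ in expected overlap. Given $(1+\varepsilon)n_*$ outputs, a computationally unrestricted estimator finds all but an $\varepsilon$ fraction of the carrier blocks to accuracy $\gamma^{1-\varepsilon}$. At the same count, an unrestricted blind test detects every encoder that gives the angle-sign decoder margin $\gamma$ on every bit. When $m=o(p)$, He's encoder is undetectable in total variation below the threshold, so it is first-order optimal among these encoders. For $m$ proportional to $p$, we only bracket the total-variation threshold.

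**Keywords:** Latent watermarking · Unicity distance · Angular margin · All-or-nothing recovery · Non-Gaussian component analysis

## 1 Introduction

A decoding margin forbids a thin region of latent space. An observer can therefore discard every candidate key that places some output in that region. Two questions follow: how many outputs reveal that a watermark is present, and how many reveal its carrier?

He [1] studies an angular watermark that writes fresh fair bits into $b=m/4$ secret four-dimensional blocks. Its fourth-order signal is $c\sim2\gamma/\pi$ at small margin. He gives two sufficient recovery counts and proves neither necessary. He also bounds the distance from one marked output to a clean one, for every encoder, using a witness that knows the key. We determine how far the recovery counts can be improved at small margin, and obtain a blind version of the distance bound.

**Threat and observation model.** The observer knows $p,m,\gamma$ and receives exact latents, or their directions, generated with one key. Computation is unrestricted. Lower bounds use a uniformly random key and He's iid encoder. All results require $\gamma$ small and $p$ large, without any relation between them.

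**Contributions.** First, a feasibility test detects every margin-$\gamma$ encoder from $(1+\varepsilon)n_*$ outputs (Theorem 1). For $m=o(p)$, no test detects He's encoder from $(1-\varepsilon)n_*$ outputs (Theorem 2).

Second, recovery is all-or-nothing at $n_*$ for every $m=4b<p$ (Theorem 3). This is the main result. Going from one bit per output to a nearly full carrier only halves the lifetime of the key. Table 1 compares the counts.

Third, we prove a Janson-type inequality for overlapping Gaussian blocks (Lemma 3). It controls the interaction among linearly many blocks, which is what produces the term $-m/2$.

**Table 1.** Recovery counts at small margin.

| Result | Outputs | Scope |
|---|---|---|
| Fixed probes [1, Corollary 1] | $O(p^3\log p/\gamma^2)$ | Sufficient; fixed $m$; efficient |
| Support estimator [1, Theorem 14] | $O(p\log(1/\gamma)/\gamma^2)$ | Sufficient; fixed $m$; unrestricted time |
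| Theorem 3 | $(2\pi+o(1))(p-m/2)\log(1/\gamma)/\gamma$ | Necessary and sufficient; every $m$; unrestricted time |

**Scope and reading guide.** Section 2 treats detection and a consequence for public validation. Section 3 treats recovery. Appendix A states the standard inequalities (F1)–(F5) and proves one entropy lemma.

**Relation to earlier work.** The count $n_*$ is a unicity distance in Shannon's sense [2]: key entropy at resolution $\gamma$, divided by information per output. Cayre, Fontaine and Furon [3] measure watermark security by observation counts, and Cayre and Bas [4] classify degrees of hiding. Gesny and Giboulot [5] compute such counts for latent watermarks against principal component analysis. Our lower bounds cover every estimator.

For one non-Gaussian direction, Dudeja and Hsu [6] give information-theoretic bounds linear in dimension. Cao and Vempala [7] learn a halfspace from an empty margin in polynomial time. Exceptional projections of Gaussian samples are studied in [8, 9]. These works do not give the constant above or treat a carrier of proportional dimension.

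The closest methodological precedents are all-or-nothing theorems for discrete signals [10, 11] and moment calculations for symmetric binary perceptrons [12]. We borrow the conditional second-moment method and its use against estimation [10, 13]. Here the key is continuous, its entropy depends on the margin, and two keys can impose order $p$ dependent constraints on each output. Lemma 3 is modeled on Janson's inequality [14] and proved from a Gaussian Hölder inequality [15].

## 2 Angular margin, feasibility and blind detection

A *block* is a $p\times4$ matrix with orthonormal columns. A *key* $F=(F_1,\dots,F_b)$ consists of mutually orthogonal blocks, with $m=4b<p$. For $y=(y',y'')\in\mathbb R^2\times\mathbb R^2$, let $\phi(y)$ be the angle from $y'$ to $y''$, and write $\det y=\det(y',y'')$. The violation set

$$S=\{y:\ y',y''\ne0,\ \operatorname{dist}(\phi(y),\pi\mathbb Z)<\gamma\}$$

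has standard Gaussian measure $\sigma=2\gamma/\pi$. A key is *feasible* for $z_1,\dots,z_n$ if $F_j^Tz_i\notin S$ for all $i,j$. An encoder has *margin $\gamma$* if its key is almost surely feasible for its outputs.

Let $Q=N(0,I_p)$. He's encoder, with parameter $a=1/2-\gamma/\pi$, draws iid outputs from the law $P_F$ given by

$$\frac{dP_F}{dQ}(z)=\prod_{j=1}^bf(F_j^Tz),\qquad f=\frac{\mathbf 1_{S^c}}{1-\sigma};$$

see [1, Theorem 3 and Lemma 5]. This density is scale invariant, so observing $z$ is equivalent to observing $z/\|z\|$. Put

$$L=\log\frac1\sigma,\qquad D_j=4j(p-2j),\qquad D=D_b,\qquad n_*=\frac{DL}{\sigma b}=\frac{4(p-m/2)L}{\sigma}.$$

Note that $2jp\le D_j\le D$ for $0\le j\le b$.

**Standing assumptions.** Fix $\varepsilon\in(0,1/2]$. Throughout, $0<\gamma\le\gamma_0(\varepsilon)$ and $p\ge p_0(\varepsilon)$, with $\gamma_0$ sufficiently small and $p_0$ sufficiently large. The letter $K$ denotes absolute constants. We use

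$$\eta=\varepsilon^2/12,\qquad t=\sigma^{1-\eta},\qquad d_0=\sigma^{1-3\eta},\qquad\theta=\sigma^{\eta/5}.$$

### 2.1 When two blocks share a boundary

The distance between the spans of two blocks is

$$d(A,B)=\|(I-AA^T)B\|_F=(4-\|A^TB\|_F^2)^{1/2}.$$

**Lemma 1.** *For blocks $A,B$ at distance $d>0$ and every $r>0$,*

$$Q\{|\det A^Tz|\le r,\ |\det B^Tz|\le r\}\le Kr^{3/2}d^{-1/2}.$$

*Proof.* Write $\det y=y^TWy/2$, where $W$ is symmetric and orthogonal. Given $x=A^Tz$, the vector $B^Tz$ has the law of $Mx+C\zeta$. Here $M=B^TA$, $C=(I-MM^T)^{1/2}$ and $\zeta\sim N(0,I_4)$. The conditional variance of $\det B^Tz$ is

$$\|CWMx\|^2+\tfrac12\|CWC\|_F^2,$$

and $\|CWM\|_F^2+\|CWC\|_F^2=\|C\|_F^2=d^2$. Thus the conditional standard deviation is either always at least $d/2$, or at least $d|e^Tx|/\sqrt8$ for a fixed unit vector $e$. By (F2), it suffices to show

$$\Pr\{|\det x|\le r\}\le Kr,\qquad \mathbb E\big[\mathbf 1\{|\det x|\le r\}\,|e^Tx|^{-1/2}\big]\le Kr.$$

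By symmetry assume $\|e''\|\ge1/\sqrt2$. Given $x'$, put $u=x'/\|x'\|$ and write $x''=\alpha u+\beta u^\perp$. The event is $|\beta|\le r/\|x'\|$, which has probability at most $r/\|x'\|$. Integrating $|e^Tx|^{-1/2}$ over $\alpha$ gives at most $K|u^Te''|^{-1/2}$. The variables $\|x'\|^{-1}$ and $|u^Te''|^{-1/2}$ are independent and have bounded means. ∎

A block $G_k$ of a key $G$ is *matched* to $F$ if $d(F_j,G_k)\le d_0$ for some $j$. Let $J=J(F,G)$ count the matched blocks.

**Lemma 2.** *For fixed $F$, uniform $G$ and $0\le j\le b$,*

$$\Pr\{J\ge j\}\le\exp\{-(1-4\eta)D_jL\}.$$

*Proof.* Choose $j$ blocks and their partners in at most $p^{2j}$ ways. Reveal the chosen $4j$ columns in order. The $l$th is uniform on the sphere of a subspace of dimension $N=p-l+1$. It must lie within $d_0$ of a prescribed four-dimensional space, hence within $d_0$ of that space's projection onto the current subspace.

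For $N>4$, the squared distance to a four-dimensional subspace has law $\mathrm{Beta}(\alpha,2)$, with $\alpha=(N-4)/2$. Its distribution function is at most $(1+\alpha)x^\alpha$. The conditional probability is therefore at most $(2d_0)^{N-4}$, a bound that is trivial for $N\le4$. Multiplying gives $p^{2j}(2d_0)^{D_j-14j}$. Since $D_j\ge2jp$, the standing assumptions give the claim. ∎

### 2.2 A blind obstruction for every encoder

**Theorem 1.** *Under the standing assumptions, if $n\ge(1+\varepsilon)n_*$, then $n$ clean Gaussian samples admit a feasible key with probability at most $2e^{-p}$. Testing for a feasible key therefore detects every margin-$\gamma$ encoder with power one and false-alarm probability at most $2e^{-p}$.*

The encoder may keep state, change radii and alter coordinates outside its carrier.

*Proof.* Let $n_*\le n\le2n_*$. Let $\mathcal R$ be the event that every matrix formed from $p$ of the samples has squared operator norm at most $KpL$.

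Under $Q$ or any $P_F$, a sample is isotropic [1, Theorem 1]. It also has bounded subgaussian norm, because its independent centered blocks have at most twice the Gaussian density. Applying (F4) to the $\binom np\le e^{2pL}$ subsets gives $\Pr(\mathcal R^c)\le e^{-p}$ under each of these laws. We prove

$$Q^n\{\text{some key is feasible},\ \mathcal R\}\le\exp\{-n\sigma b+(1+\eta)DL\}.\tag{1}$$

*A net of keys.* Every key can be written as

$$\exp\begin{pmatrix}0&-B^T\\B&0\end{pmatrix}\begin{pmatrix}I_m\\0\end{pmatrix}e^{\Omega}\operatorname{diag}(\pm1,1,\dots,1),$$

with $\Omega$ skew and $\|B\|_{\rm op},\|\Omega\|_{\rm op}\le\pi$. There are $m(p-m)+m(m-1)/2\le D$ parameters. The exponential is 1-Lipschitz on skew matrices in operator norm. Volume comparison, as in [21], gives an operator-norm $\tau$-net of at most $(K/\tau)^D$ keys. Take $\tau=\gamma/L^3$.

*Deep violations.* Let

$$S^\circ=\{y:\ \|y'\|,\|y''\|\ge1/L,\ \operatorname{dist}(\phi(y),\pi\mathbb Z)<\gamma(1-4/L)\}.$$

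Its Gaussian measure is at least $\sigma(1-5/L)$. A perturbation of norm at most $w=\gamma/L^2$ changes each of the two arguments by at most $2\gamma/L$. It therefore keeps a point of $S^\circ$ inside $S$.

Suppose $F$ is feasible and $G$ is a net point within $\tau$. Whenever $G_j^Tz_i\in S^\circ$, we have $\|(F_j-G_j)^Tz_i\|>w$. On $\mathcal R$, the sum of these squared norms over any $p$ samples is at most $4\tau^2KpL<pw^2$. Hence the number $X_G$ of pairs $(i,j)$ with $G_j^Tz_i\in S^\circ$ is at most $pb$.

*The union bound.* For fixed $G$, the count $X_G$ is binomial under $Q^n$, and

$$Q^n\{X_G\le pb\}\le L^{pb}\,\mathbb EL^{-X_G}\le L^{pb}e^{-n\sigma b(1-6/L)}.$$

Sum over the net and use $pb\le D/2$ and $n\sigma b\le2DL$. The result is at most $\exp\{-n\sigma b+DL+KD\log L\}$, which proves (1).

At $n=\lceil(1+\varepsilon)n_*\rceil$, the right side of (1) is at most $e^{-p}$. Further samples only shrink the feasible set. ∎

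### 2.3 Hiding in total variation

Let $\bar P_n$ be the law of $n$ outputs of He's encoder with one uniform key.

**Theorem 2.** *Under the standing assumptions, suppose that $p-m\ge p_0$ and $n\le(1-\varepsilon)\,4(p-m)L/\sigma$. Then*

$$\mathrm{TV}(\bar P_n,Q^n)\le\gamma^{\varepsilon^2/24}\,\frac m{p-m}.$$

*Proof.* First consider one block in dimension $N\ge p_0$, with $n\le(1-\varepsilon)4NL/\sigma$. Put $h=f-1$. For independent uniform blocks $A,B$, let $M=A^TB$ and

$$\kappa=\mathbb E_Q[h(A^Tz)h(B^Tz)]=\frac{Q\{A^Tz\in S,\ B^Tz\in S\}-\sigma^2}{(1-\sigma)^2}.$$

For fixed $z\ne0$, the vector $A^Tz$ is rotationally invariant, so $\mathbb E\kappa=0$. Taylor's theorem gives

$$\chi^2(\bar P_n\|Q^n)=\mathbb E[(1+\kappa)^n-1-n\kappa]\le\tfrac12n^2\,\mathbb E[\kappa^2e^{n\kappa_+}].\tag{2}$$

*Unmatched pairs.* As a function of $\phi$, $h$ has only nonzero even frequencies, with coefficients at most $2\sigma$ in modulus. The function $e^{ik\phi}$ is orthogonal to all polynomials of degree below $2|k|$. The degree-$l$ Hermite component $h_l$ therefore vanishes for $l<4$ and satisfies $\|h_l\|_2^2\le2l\sigma^2$. If $\|M\|_{\rm op}\le1/2$, then

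$$|\kappa|\le\sum_{l\ge4}\|M\|_{\rm op}^l\|h_l\|_2^2\le K\sigma^2\|M\|_{\rm op}^4.$$

Next, $S\subset\{|\det y|\le\sigma L^2\}\cup\{\|y\|>L\}$, and the last set has measure at most $\sigma^3$. When $d(A,B)>d_0$, Lemma 1 gives

$$|\kappa|\le KL^3\sigma^{1+3\eta/2}+K\sigma^2\le\sigma^{1+\eta}.$$

Together these bounds give $|\kappa|\le16\sigma^{1+\eta}\|M\|_{\rm op}^4$ for every unmatched pair. In particular, $n|\kappa|\le N\|M\|_{\rm op}^2/64$.

Each entry of $M$ is distributed as a coordinate of a uniform unit vector, so $\Pr\{\|M\|_{\rm op}>x\}\le32e^{-Nx^2/32}$. Unmatched pairs thus contribute to (2) at most

$$Kn^2\sigma^{2+2\eta}N^{-4}\le\sigma^\eta/(2N^2).$$

*Matched pairs.* Always $|\kappa|\le\sigma/(1-\sigma)$, so $n|\kappa|\le(1-3\varepsilon/4)4NL$. By Lemma 2, a match has probability at most $e^{-(1-\varepsilon/4)4NL}$. The contribution is at most

$$(4NL)^2e^{-2\varepsilon NL}\le\sigma^\eta/(2N^2).$$

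The one-block total variation is therefore at most $\sigma^{\eta/2}/N$.

*Several blocks.* Mark the blocks one at a time. Given $F_1,\dots,F_{j-1}$, the block $F_j$ is uniform in their orthogonal complement, whose dimension is at least $p-m$. Marking it changes only the data in that complement, which are independent of the remaining coordinates. Each step costs at most $\sigma^{\eta/2}/(p-m)$. Sum over the $b$ steps. ∎

For $m=o(p)$, Theorems 1 and 2 meet. No other encoder with the same decoder and margin can postpone detection by a fixed factor as $\gamma\to0$.

Theorem 2 also limits public validation. For a rank-$m$ candidate at fixed margin, He's certificate has an error term of order $m/n$ [1, Appendix D.6]. A sample count linear in $m$ is unavoidable.

**Corollary 1.** *Under the standing assumptions, let $p\ge3m$ and fix an $m$-dimensional candidate subspace $W$. Let $o\in(0,1)$, with $ob$ an integer and $(1-o)m\ge p_0$. Suppose $n\le(1-\varepsilon)\,4(1-o)mL/\sigma$. For any overlap lower bound with coverage $1-\delta$ at every key, some key has overlap $o$ with $W$ but yields a positive bound with probability at most*

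$$\delta+\gamma^{\varepsilon^2/24}\Big(2+\frac o{1-o}\Big).$$

*Proof.* Compare two priors. The first places $ob$ blocks uniformly in $W$ and the others independently and uniformly in $W^\perp$. The second places all blocks uniformly in $W^\perp$. Under the second, the overlap is zero, so a positive bound has probability at most $\delta$. Three applications of Theorem 2, inside $W$ and $W^\perp$, compare both mixtures with $Q^n$. ∎

## 3 The recovery threshold at every payload size

For keys $F,G$, define

$$o(F,G)=\frac{\|F^TG\|_F^2}m,\qquad \omega(F,G)=\frac1{16b}\sum_{j,k}\|F_j^TG_k\|_F^4.$$

Both lie in $[0,1]$. The first is He's carrier overlap, with random-guess mean $m/p$. The second measures recovery of the individual blocks, with random-guess mean at most $K/p$. It equals one exactly when the block spans agree up to order.

**Theorem 3 (All-or-nothing recovery).** *Under the standing assumptions, the following hold for He's encoder and every $m=4b<p$.*

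*(a) Let $F$ be uniform and $n\le(1-\varepsilon)n_*$. Every estimator $\hat F$ satisfies*

$$\mathbb E\,o(F,\hat F)\le m/p+\varepsilon,\qquad\mathbb E\,\omega(F,\hat F)\le\varepsilon.$$

*Every test with false-alarm probability at most $e^{-\varepsilon pm}$ has power at most $\varepsilon$.*

*(b) Let $n=\lceil(1+\varepsilon)n_*\rceil$, and draw $\hat F$ uniformly from the feasible keys. For every true key $F$, with probability at least $1-3e^{-p}$, at least $(1-\varepsilon)b$ blocks of $\hat F$ each lie within distance $\gamma^{1-\varepsilon}$ of a block of $F$. On this event both overlaps are at least $1-2\varepsilon$.*

The blockwise argument of Theorem 2 reaches only $p-m$, because it ignores rotations among marked blocks. To reach $p-m/2$, we bound the probability that two entire keys are feasible. After a slightly noisy copy of the data is revealed, few blocks remain near a decision boundary. Those blocks are weakly correlated on average, and Lemma 3 shows that their violations can be treated as nearly independent.

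### 3.1 Avoiding many rare Gaussian events

**Lemma 3.** *Let $A_1,\dots,A_N$ be blocks with $\sum_aA_aA_a^T\preceq2I$. Let $S_a\subset\mathbb R^4$ have standard Gaussian measure $s_a\le s$, and put $\Delta=\sum_{a\ne a'}\|A_a^TA_{a'}\|_F^2$. For any $0<\vartheta\le1/8$,*

$$\log Q\{A_a^Tz\notin S_a\text{ for all }a\}\le-(1-2\vartheta-5\sqrt s)\sum_as_a+\frac{2s\Delta}{\vartheta^3}.$$

*Proof.* The claim is trivial if $1-2\vartheta-5\sqrt s<0$, so assume otherwise.

The matrix $H=\sum_aA_aA_a^T$ has the same nonzero eigenvalues as the Gram matrix of all the columns. That Gram matrix is at squared Frobenius distance $\Delta$ from the identity. Hence the spectral projector $\Pi$ of $H$ onto eigenvalues above $1+\vartheta$ has rank at most $\Delta/\vartheta^2$, and

$$\sum_a\|\Pi A_a\|_F^2=\operatorname{tr}(\Pi H)\le2\Delta/\vartheta^2.$$

Discard the indices with $\|\Pi A_a\|_F^2>\vartheta$. This removes at most $2s\Delta/\vartheta^3$ from $\sum s_a$ and can only increase the avoidance probability. All sums below run over the retained indices.

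The vectors $A_a^T(I-\Pi)z$ have joint covariance at most $(1+\vartheta)I$ and individual covariances at least $(1-\vartheta)I$. Put

$$\lambda=\frac{1-\vartheta}{1+\vartheta},\qquad w_a=Q\{A_a^Tz\in S_a\mid\Pi z\}.$$

By (F1), the avoidance probability given $\Pi z$ is at most

$$\prod_a(1-w_a)^\lambda\le e^{-\lambda\sum_aw_a}.$$

It remains to average over $\Pi z$. Let $x_a=2A_a^T\Pi z+\zeta_a$, where the $\zeta_a$ are independent centered Gaussians with covariances $I-4A_a^T\Pi A_a$. Each $x_a$ is standard Gaussian, and their joint covariance is at most $9I$. Define

$$\psi_a(x)=\Pr\{x/2+\sqrt3\,\xi/2\in S_a\},\qquad\xi\sim N(0,I_4).$$

Comparing conditional means and covariances shows that $w_a=\mathbb E[\psi_a(x_a)\mid\Pi z]$. Jensen's inequality, (F1) and $e^{-x}\le1-x+x^2/2$ for $x\ge0$ give

$$\mathbb Ee^{-\lambda\sum w_a}\le\prod_a\big(\mathbb Ee^{-9\lambda\psi_a}\big)^{1/9}\le\exp\Big\{-\lambda\sum_as_a+\frac92\sum_a\mathbb E\psi_a^2\Big\}.$$

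Finally, $\mathbb E\psi_a^2$ is the probability that two standard Gaussians with correlation $1/4$ both lie in $S_a$. By (F1) it is at most $s_a^{8/5}\le s_a\sqrt s$. Use $\lambda\ge1-2\vartheta$. ∎

### 3.2 Joint feasibility of two keys

Attach to each output an auxiliary copy

$$x_i=\rho z_i+t\xi_i',\qquad\rho=\sqrt{1-t^2},$$

where the $\xi_i'$ are independent standard Gaussians. These copies are used only in the proof. Under the clean law we can equivalently write $z_i=\rho x_i+t\xi_i$, with $x_i,\xi_i$ independent standard Gaussians.

Put $r=2tL^2$. Let $\mathcal T_F$ be the event that, for every $j$ and every block $B$ with $d(F_j,B)>d_0$,

$$\#\{i:\ |\det F_j^Tx_i|\le r,\ |\det B^Tx_i|\le r\}\le L^4n\sigma.\tag{3}$$

**Proposition 1.** *Let $n_*/3\le n\le2n_*$. Under $P_F$, the event $\mathcal T_F$ has probability at least $1-e^{-p}$. Under the clean law, for all keys $F,G$,*

$$\Pr\{F\text{ and }G\text{ are feasible},\ \mathcal T_F\}\le\exp\{-n\sigma(2b-J)+9\theta n\sigma b\}.\tag{4}$$

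*Proof. Typicality.* By Lemma 1, the event counted in (3) has clean probability at most

$$Kr^{3/2}d_0^{-1/2}\le KL^3\sigma.$$

It depends on a projection of $x_i$ of dimension at most eight. Under $P_F$, the blocks of $x_i$ are iid and centered. By data processing, each has relative entropy at most $-\log(1-\sigma)\le2\sigma$ from the Gaussian. Lemma 4 therefore bounds the marked probability by $KL^3\sigma$ as well.

These events are defined by four polynomial inequalities of degree four with $8p$ parameters. By (F3), with probability at least $1-e^{-p}$, all their counts are at most $KL^3n\sigma+KpL$. Since $n\sigma\ge2pL/3$, this proves (3).

*Conditional violation probabilities.* Call $y\in\mathbb R^4$ *active* if $\|y\|\le L$ and $|\det y|\le r$. Define

$$g(y)=\mathbf 1\{y\text{ is active}\}\,\Pr\{\rho y+t\xi\in S\}.$$

If $\|y\|,\|\xi\|\le L$ and $\rho y+t\xi\in S$, then

$$|\det y|\le K\sigma L^2+t(1+t)^2L^2\le r.$$

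For standard Gaussian $y$, it follows that $\sigma-2\sigma^3\le\mathbb Eg\le\sigma$.

Now fix an active $y$ and condition on the first pair of $\rho y+t\xi$. Unless $\|\xi\|>L$, a violation requires the perpendicular component of the second pair to have modulus at most $2\gamma L$. That component is Gaussian with standard deviation $t$. Hence

$$g\le s:=4L\sigma^\eta.$$

*Joint feasibility.* Keep the $b$ blocks of $F$ and the $b-J$ unmatched blocks of $G$, and call them $A_a$. Condition on all the $x_i$. For each $i$, apply Lemma 3 to $\xi_i$ with $\vartheta=\theta$, using the blocks for which $A_a^Tx_i$ is active. Their violation probabilities are $g(A_a^Tx_i)$.

Let $\Delta_i$ be the corresponding correlation sum. Blocks of the same key are orthogonal, so on $\mathcal T_F$,

$$\sum_i\Delta_i\le2L^4n\sigma\sum_{j,k}\|F_j^TG_k\|_F^2\le8L^4n\sigma b.$$

The error terms in Lemma 3 total at most $64L^5\sigma^{2\eta/5}n\sigma b\le\theta n\sigma b$. Also $5\sqrt s\le\theta$. With $\lambda=1-3\theta$, the left side of (4) is thus at most

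$$e^{\theta n\sigma b}\Big(\mathbb E\exp\Big\{-\lambda\sum_ag(A_a^Tx)\Big\}\Big)^n,\qquad x\sim Q.$$

Apply Cauchy–Schwarz between the two keys and use independence within each. The inner expectation is at most

$$(\mathbb Ee^{-2\lambda g})^{(2b-J)/2}\le e^{-(2b-J)(\lambda-s)\mathbb Eg}\le e^{-(2b-J)(1-4\theta)\sigma}.$$

This gives (4). ∎

### 3.3 Proof of the recovery theorem

Let $F$ be uniform and let $V$ be the uniform measure of the feasible keys. Put $V_0=(1-\sigma)^{nb}$, so that $V_0\ge e^{-(1+\theta)n\sigma b}$. The mixture $\bar P_n$ has density $V/V_0$ with respect to $Q^n$. The posterior is uniform on the feasible keys. Let $G$ be a posterior draw.

Write $\mathbb E_{\rm ind}$ for expectation over two independent uniform keys. For $n_*/3\le n\le2n_*$, any measurable set $\mathcal U$ of pairs and any $v>0$,

$$\Pr\{(F,G)\in\mathcal U\}\le e^{-p}+\Pr\{V\le v\}+\frac{e^{-(1-10\theta)n\sigma b}}v\,\mathbb E_{\rm ind}[e^{n\sigma J}\mathbf 1_{\mathcal U}].\tag{5}$$

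Indeed, relative to independent keys and clean data, the joint density is $\mathbf 1\{F,G\text{ feasible}\}/(V_0V)$. On $\mathcal T_F\cap\{V>v\}$, replace $V$ by $v$ and apply (4).

*Proof of Theorem 3(a).* Samples can be discarded, so take $n=\lfloor(1-\varepsilon)n_*\rfloor$. Since $\sigma n_*j\le D_jL$, Lemma 2 gives

$$\mathbb E_{\rm ind}e^{(1-\varepsilon/2)\sigma n_*J}\le1+\sum_{j=1}^be^{-(\varepsilon/2-4\eta)D_jL}\le2.$$

As $1-\varepsilon\le(1-\varepsilon/2)^2$, Hölder's inequality yields

$$\mathbb E_{\rm ind}[e^{n\sigma J}\mathbf 1_{\mathcal U}]\le2\,(\mathbb E_{\rm ind}\mathbf 1_{\mathcal U})^{\varepsilon/2}.\tag{6}$$

Let $\Phi$ be either of the maps

$$F\mapsto\frac{FF^T-(m/p)I}{\sqrt m},\qquad F\mapsto\frac1{4\sqrt b}\sum_j(F_jF_j^T)\otimes(F_jF_j^T).$$

Then $\|\Phi\|\le1$, and $\langle\Phi(F),\Phi(G)\rangle$ is respectively $o-m/p$ or $\omega$. Direct differentiation shows that both are $2/\sqrt b$-Lipschitz in $G$ for the Frobenius norm, on the convex set $\|G\|_{\rm op}\le1$. Their means under independent keys are at most $K/p$. By (F5), the set

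$$\mathcal U=\{\langle\Phi(F),\Phi(G)\rangle>\varepsilon^2/2\}$$

has independent probability at most $e^{-\varepsilon^4pb/K}$. The right side of (6) is therefore at most $2e^{-3\nu pb}$, for some $\nu=\nu(\varepsilon)>0$.

Choose $v=V_0e^{-\nu pb}$. Then $\Pr\{V\le v\}\le e^{-\nu pb}$. Moreover $11\theta n\sigma b\le44\theta Lpb\le\nu pb$ for small $\gamma$. Inequality (5) gives

$$\Pr\{(F,G)\in\mathcal U\}\le e^{-p}+3e^{-\nu pb}\le\varepsilon^2/2.$$

Given the data, $F$ and $G$ are independent with the same law. Hence

$$\mathbb E\,\big\|\mathbb E[\Phi(F)\mid\text{data}]\big\|^2=\mathbb E\langle\Phi(F),\Phi(G)\rangle\le\varepsilon^2.$$

Cauchy–Schwarz gives $\mathbb E\langle\Phi(F),\Phi(\hat F)\rangle\le\varepsilon$ for every estimator. This proves both overlap bounds.

For testing, (4) and (6) give $\mathbb E[(V/V_0)\mathbf 1_{\mathcal T_F}]\le2e^{11\theta n\sigma b}$ under the marked law. Split according to whether $V/V_0$ exceeds $e^{\varepsilon pm/2}$. By Markov's inequality, a test with false-alarm probability at most $e^{-\varepsilon pm}$ has power at most

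$$e^{-p}+2e^{11\theta n\sigma b-\varepsilon pm/2}+e^{-\varepsilon pm/2}\le\varepsilon.\qquad∎$$

*Proof of Theorem 3(b).* The estimator is rotation equivariant. Its failure probability is thus the same for every key, and we may take $F$ uniform and $\hat F=G$.

Choose $v=e^{-(1+2\eta)DL}$. For small $\gamma$, we have $10\theta n\sigma b\le\eta DL/2$. By (1),

$$\Pr\{V\le v\}\le e^{-p}+\frac v{V_0}\,Q^n\{V>0,\ \mathcal R\}\le e^{-p}+e^{-\eta DL/2}.$$

Take $\mathcal U=\{J<(1-\varepsilon)b\}$. By Lemma 2, the last term of (5) is at most

$$\sum_{j<(1-\varepsilon)b}\exp\{(D-D_j)L-n\sigma(b-j)+7\eta DL\}.$$

Now

$$D-D_j=4(b-j)(p-2b-2j)\le\frac{(b-j)D}b,\qquad n\sigma\ge\frac{(1+\varepsilon)DL}b.$$

Each exponent is therefore at most $(7\eta-\varepsilon^2)DL=-5\eta DL$. The total failure probability is at most

$$2e^{-p}+e^{-\eta DL/2}+be^{-5\eta DL}\le3e^{-p}.$$

Finally, $d_0\le\gamma^{1-\varepsilon}$, and each matched pair has $\|F_j^TG_k\|_F^2\ge4-d_0^2$. Both overlaps are then at least $1-2\varepsilon$. ∎

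## 4 Limitations and conclusion

At small margin and large dimension, He's recovery count can be reduced to $(1+o(1))n_*$ and no further. The lower bounds also hold after any key-independent channel, including an imperfect image inversion. The upper bounds need exact latents and a search over feasible keys, for which we give no efficient algorithm. Recovery concerns unordered block spans, not ordered payload bits.

The constant is asymptotic as $\gamma\to0$, and we make no numerical claim for the margins used in He's experiments. Theorem 1 requires the margin on every bit.

One gap remains. When $m$ is proportional to $p$, Theorems 1 and 2 place the total-variation threshold between $4(p-m)L/\sigma$ and $n_*$, to first order. Within that interval, Theorem 3 rules out recovery and tests with exponentially small false-alarm probability $e^{-\varepsilon pm}$. It does not rule out tests with constant false-alarm probability.

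## A Standard inequalities and an entropy bound

**(F1) Gaussian Hölder inequality** [15, Theorem 1]. Let $X_1,\dots,X_N$ be centered jointly Gaussian vectors. Suppose their joint covariance is at most $k\operatorname{diag}(\operatorname{Cov}X_1,\dots,\operatorname{Cov}X_N)$ in the positive-semidefinite order. For nonnegative measurable $g_a$,

$$\mathbb E\prod_ag_a(X_a)\le\prod_a\big(\mathbb Eg_a(X_a)^k\big)^{1/k}.$$

**(F2) Anti-concentration** [16, Theorem 8]. A nonzero polynomial $R$ of degree at most two in standard Gaussians satisfies $\Pr\{|R|\le r\}\le K(r/\|R\|_2)^{1/2}$.

**(F3) Uniform counts** [17, Theorem 2.2; 18, Theorem 5.1]. Sets defined by a bounded number of polynomial inequalities of bounded degree, with $N$ real parameters, form a class of VC dimension $O(N)$. Suppose a class has VC dimension at most $v\le n$, and draw $n$ iid points from $P$. With probability at least $1-\delta$, every set $E$ in the class contains at most

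$$2nP(E)+4v\log(2en/v)+4\log(4/\delta)$$

of the points.

**(F4) Operator norms** [19, Theorem 5.39]. A $p\times p$ matrix with independent isotropic rows of bounded subgaussian norm has operator norm at most $K\sqrt p+x$, except with probability $2e^{-x^2/K}$.

**(F5) Concentration for frames** [20, Theorem 5.17]. Let $G$ be a uniform $p\times m$ frame with $4\le m<p$. If $\varphi$ is $\Lambda$-Lipschitz in Frobenius norm, then

$$\Pr\{\varphi(G)\ge\mathbb E\varphi(G)+x\}\le e^{-px^2/(K\Lambda^2)}.$$

The last lemma uses the classical Fisher-information argument for entropy power inequalities; compare [22].

**Lemma 4.** *Under a law $P$, suppose the vectors $F_j^Tx$ are iid and centered, each with relative entropy at most $\delta$ from $N(0,I_4)$. Suppose the remaining coordinates are independent standard Gaussians. If an event $E$ depends only on a $k$-dimensional projection of $x$, then*

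$$P(E)\le k\delta+(e-1)Q(E).$$

*Proof.* Let $U$ be an orthonormal basis of the projection space. Run the Ornstein–Uhlenbeck flow for time $u>0$. The score relative to $Q$ is $\sum_jF_j\beta_j$, where the block scores $\beta_j$ are independent and centered. Let $I(u)=\mathbb E\|\beta_j\|^2$.

The relative score of $U^Tx$ is the conditional expectation of $\sum_jU^TF_j\beta_j$ given $U^Tx$. Its Fisher information is therefore at most

$$\sum_j\|U^TF_j\|_F^2\,I(u)\le kI(u).$$

Integrating over $u$ with de Bruijn's identity bounds the relative entropy of $U^Tx$ by $k\delta$. The entropy variational inequality, applied to $\mathbf 1_E$, gives

$$P(E)\le k\delta+\log\big(1+(e-1)Q(E)\big)\le k\delta+(e-1)Q(E).\qquad∎$$
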